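# Wasserstein Robust Mean Semi-Absolute Deviation Portfolio Model with Convex Support: Reformulation and Sharp Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Wasserstein distributionally robust mean-lower semi-absolute deviation (DR-MLSAD) model. Zhou and Liu stated a convex reformulation for unrestricted returns, the $\ell_\infty$-norm and Wasserstein order one. We correct their formula and extend it to every closed convex support, every norm and every finite order. We then determine the complexity of the model for every rational order. For polyhedral supports, a portfolio with relative error $\delta$ can be computed in time $\delta^{-1/2}$, up to logarithms and a polynomial in the input size. For box supports and the usual norms, the dependence on the accuracy is polylogarithmic. For general polytopes, the model is NP-hard with only three samples, and the exponent $1/2$ is optimal under the strong exponential time hypothesis.

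**Keywords:** mean-lower semi-absolute deviation, Wasserstein distributionally robust optimization, support constraints, computational complexity

## 1 Introduction

The mean-absolute deviation (MAD) model of Konno and Yamazaki [1] and the mean-lower semi-absolute deviation (MLSAD) model of Speranza [2] are linear programming alternatives to mean-variance portfolio selection. Given a random return vector $\xi\in\mathbb R^m$ and a portfolio $x\in\mathcal X=\{x\mid e^\top x=1,\ x\ge0\}$, the MLSAD model measures the risk of $Z=\xi^\top x$ by
$$
\mathcal D(Z)=\mathbb E(\mathbb EZ-Z)_+=\tfrac12\mathbb E|Z-\mathbb EZ|.
$$
By the second equality, all our results also apply to the MAD model.

When only samples of $\xi$ are available, distributionally robust optimization (DRO) minimizes the largest risk over a Wasserstein ball around the empirical distribution. For expectations of piecewise affine losses, this gives tractable convex programs even with support constraints [3, 4]. That theory does not apply directly to $\mathcal D$, which is not concave in the distribution.

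Chen et al. [5] reduced the robust MAD model of order one with unrestricted returns to two linear programs. Zhou and Liu [6, Theorem 1] stated a single convex program for the DR-MLSAD model with order one, the $\ell_\infty$-norm and support $\mathbb R^m$. For support $\mathbb R^m$, worst-case formulas are now available for all orders and for large classes of risk measures; see Wozabal [7], Wu et al. [8] and Liu et al. [9]. In that case the portfolio return ranges over a one-dimensional Wasserstein ball. This reduction fails under support constraints, even for the limited liability constraint $\xi\ge-e$. Hsieh and Gan [10] treat box supports for expected utility, which is linear in the distribution. We know of no earlier complexity result for the DR-MLSAD model with support constraints.

The paper makes three contributions.

1. We give an exact convex reformulation for every closed convex support, norm and finite order. It has a one-parameter family of constraints, and keeping $K-1$ of them costs a factor of at most $K/(K-1)$, whatever the data. On $\mathbb R^m$, it shows that the formula in [6] omits one of two branches.
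2. We solve the model to relative accuracy $\delta$ in time essentially proportional to $\delta^{-1/2}$ for polyhedral supports, and in polynomial time to high accuracy for boxes.
3. We show that neither bound can be essentially improved for general polytopes, under standard complexity hypotheses. This holds for every rational order and every $\ell_p$-norm.

Several ideas come from earlier work. The reformulation combines Wasserstein duality [3, 4] with a representation of $\mathcal D$ due to Ogryczak and Ruszczyński [11]. Its polyhedral case uses an edge argument of the kind in [12]. Subdividing a single nonconvex direction is the method of Vavasis [13]; see also [14]. Pardalos and Vavasis [15] showed that one such direction makes quadratic programming NP-hard. Our reduction starts from the reflection description of a discrete parabola in [16]. Its main task is to realize this nonconvexity in a Wasserstein ball of arbitrary order.

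Section 2 presents the reformulation, Section 3 the algorithm and Section 4 the lower bounds. Section 5 concludes. The theorems are proved in the appendices.

**Notation and preliminaries.** We write $e$ for the all-ones vector, $\|\cdot\|_*$ for the dual norm and $\sigma_\Xi$ for the support function of $\Xi$. A semicolon stacks vectors. Probability spaces are atomless, after enlargement if necessary.

Since $\mathbb E[(\mathbb P(A)-\mathbf 1_A)Z]=\mathbb E[(\mathbb EZ-Z)\mathbf 1_A]$, we have
$$
\mathcal D(Z)=\max_{\theta\in[0,1]}L_Z(\theta),\qquad 
L_Z(\theta):=\max_{\mathbb P(A)=\theta}\mathbb E[(\theta-\mathbf 1_A)Z]=\theta\,\mathbb EZ-\int_0^\theta F_Z^{-1}(u)\,du. \tag{1}
$$
The event $A=\{Z<\mathbb EZ\}$ attains $\mathcal D(Z)$. Thus $\mathcal D$ is convex, translation invariant and 1-Lipschitz in $L^1$. The function $L_Z$ is concave and vanishes at $0$ and $1$. For $0<\theta<1$,
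$$
L_Z(\theta)=\min_{\tau\in\mathbb R}\mathbb E\,\ell_\theta(Z-\tau),\qquad \ell_\theta(z):=\max\{\theta z,(\theta-1)z\}. \tag{2}
$$
Indeed, $\ell_\theta(Z-\tau)\ge(\theta-\mathbf 1_A)(Z-\tau)$, with equality when $\tau$ is a $\theta$-quantile and $A$ is a lower tail event of probability $\theta$. These representations go back to [11].

## 2 DRO formulation and convex reformulation

Let $\Xi\subseteq\mathbb R^m$ be a closed convex set containing the samples $\hat\xi_1,\dots,\hat\xi_N$. Denote their empirical distribution by $\widehat{\mathbb P}_N$ and their mean by $\hat\mu$. Fix a norm $\|\cdot\|$, an order $r\in[1,\infty)$ and a radius $\epsilon>0$.

**Definition 1.** The Wasserstein distance $W_r(\mathbb P_1,\mathbb P_2)$ is the minimum of $(\mathbb E\|\xi_1-\xi_2\|^r)^{1/r}$ over all couplings of $\xi_1\sim\mathbb P_1$ and $\xi_2\sim\mathbb P_2$. The ambiguity set is
$$
\mathcal U=\{\mathbb P\mid \mathbb P(\Xi)=1,\ W_r(\mathbb P,\widehat{\mathbb P}_N)\le\epsilon\}.
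$$

Define the worst-case risk and return by
$$
V(x)=\sup_{\mathbb P\in\mathcal U}\mathcal D(\xi^\top x),\qquad M(x)=\inf_{\mathbb P\in\mathcal U}\mathbb E_{\mathbb P}(\xi^\top x).
$$
For a target return $\rho$, the DR-MLSAD model is
$$
V^*=\min\{V(x)\mid x\in\mathcal X,\ M(x)\ge\rho\}. \tag{3}
$$
We assume throughout that (3) is feasible.

We first describe the inner problem in finite dimensions. Let $\mathcal Y$ be the convex set of all $y=(\pi_i^\pm,u_i^\pm)_{i=1}^N$ satisfying
$$
\pi_i^\pm\ge0,\quad \pi_i^-+\pi_i^+=1,\quad u_i^\pm\in\pi_i^\pm(\Xi-\hat\xi_i),\quad 
c(y):=\frac1N\sum_{i,\pm}\pi_i^\pm\Big\|\frac{u_i^\pm}{\pi_i^\pm}\Big\|^r\le\epsilon^r. \tag{4}
$$
A zero weight forces the corresponding $u_i^\pm$ to vanish and contributes nothing to $c(y)$. Put
$$
\theta(y)=\frac1N\sum_i\pi_i^-,\qquad \mu(y)=\hat\mu+\frac1N\sum_{i,\pm}u_i^\pm,\qquad \mu^-(y)=\frac1N\sum_i(\pi_i^-\hat\xi_i+u_i^-),
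$$
and $g(y)=\theta(y)\mu(y)-\mu^-(y)$. Also let $V_\theta(x)=\sup_{\mathbb P\in\mathcal U}L_{\xi^\top x}(\theta)$.

**Lemma 1.** *For every $x$ and every $\theta\in[0,1]$,*
$$
V_\theta(x)=\sup_{y\in\mathcal Y,\ \theta(y)=\theta}g(y)^\top x,\qquad V(x)=\sup_{y\in\mathcal Y}g(y)^\top x,\qquad M(x)=\inf_{y\in\mathcal Y}\mu(y)^\top x.
$$

*Proof.* Couple $\xi\sim\mathbb P\in\mathcal U$ optimally with $\hat\xi_I$, where $I$ is uniform on $\{1,\dots,N\}$. For an event $A$, set
$$
\pi_i^-=\mathbb P(A\mid I=i),\qquad u_i^-=\mathbb E[(\xi-\hat\xi_i)\mathbf 1_A\mid I=i],
$$
and define $\pi_i^+,u_i^+$ from $A^c$. Convexity of $\Xi$ and Jensen's inequality give $y\in\mathcal Y$. Moreover, $\theta(y)=\mathbb P(A)$, $\mu(y)=\mathbb E\xi$ and $g(y)=\mathbb E[(\mathbb P(A)-\mathbf 1_A)\xi]$. Conversely, every $y\in\mathcal Y$ is realized by the distribution in $\mathcal U$ with masses $\pi_i^\pm/N$ at $\hat\xi_i+u_i^\pm/\pi_i^\pm$, where $A$ is the event that the label is "$-$". Now apply (1). ∎

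For $\lambda\ge0$, define the convex functions
$$
H_i(h,\lambda)=\sup_{\xi\in\Xi}\{h^\top\xi-\lambda\|\xi-\hat\xi_i\|^r\},
$$
$$
\Phi_\theta(x,\tau,\lambda)=\lambda\epsilon^r-\theta\tau+\frac1N\sum_{i=1}^N\max\{H_i(\theta x,\lambda),\ H_i((\theta-1)x,\lambda)+\tau\}.
$$
For $\Theta\subseteq(0,1)$, consider the convex program
$$
\begin{aligned}
\min\quad & v\\
\text{s.t.}\quad & \Phi_\theta(x,\tau_\theta,\lambda_\theta)\le v,\quad \tau_\theta\in\mathbb R,\quad\lambda_\theta\ge0\qquad(\theta\in\Theta),\\
&\lambda_0\epsilon^r+\frac1N\sum_{i=1}^NH_i(-x,\lambda_0)\le-\rho,\quad \lambda_0\ge0,\quad x\in\mathcal X.
\end{aligned}\tag{5}
$$

**Theorem 1.** *For every closed convex $\Xi$, every norm and every $r\in[1,\infty)$, the following hold.*

*(a) Model (3) is equivalent to (5) with $\Theta=(0,1)$.*

*(b) Let $K\ge2$, and let $(x_K,v_K)$ be optimal in (5) with $\Theta=\{1/K,\dots,(K-1)/K\}$. Then $x_K$ is feasible in (3), and*
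$$
v_K\le V^*\le V(x_K)\le\frac K{K-1}\,v_K.
$$

*(c) If $r=1$ and both $\Xi$ and the norm are polyhedral, then (3) is equivalent to a finite second-order cone program, possibly of exponential size.*

*Proof.* See Appendix A. ∎

As in [3], Fenchel duality makes (5) explicit:
$$
H_i(h,\lambda)=\min_w\Big\{\sigma_\Xi(w)+(h-w)^\top\hat\xi_i+\sup_{s\ge0}\big(s\|h-w\|_*-\lambda s^r\big)\Big\}.
$$
For $r>1$, the last term is representable by a power cone. For $r=1$, it is the constraint $\|h-w\|_*\le\lambda$, so the program in (b) is linear for polyhedral data.

Without support constraints there is a closed form. It can also be deduced from (1) and [9, Proposition 1], and we record it for comparison with [6].

**Corollary 1.** *Let $\Xi=\mathbb R^m$, $r=1$, $a_i=\hat\mu-\hat\xi_i$ and $\bar\epsilon=\epsilon\|x\|_*$. Then*
$$
V(x)=\max\Big\{\frac1N\sum_i(a_i^\top x+\bar\epsilon)_+,\ \ \bar\epsilon+\frac1N\sum_i(a_i^\top x-\bar\epsilon)_+\Big\}. \tag{6}
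$$

*Proof.* With $\theta=\theta(y)$, we have $g(y)=\frac1N\sum_i[\pi_i^-a_i+\theta u_i^+-(1-\theta)u_i^-]$. By continuity, we may restrict to $0<\theta<1$. Maximizing $g(y)^\top x$ over the $u_i^\pm$ gives $\frac1N\sum_i\pi_i^-a_i^\top x+\bar\epsilon\max\{\theta,1-\theta\}$. Each of the two branches is affine in $\pi^-\in[0,1]^N$, and taking suprema gives (6). ∎

For the $\ell_\infty$-norm, $\bar\epsilon=\epsilon$ on $\mathcal X$. The objective in the arXiv version of [6, Theorem 1] is the second branch of (6) alone, and it can underestimate the risk. Take $m=1$, samples $0,0,3$, $\epsilon=1$ and $\rho=0$. The second branch equals $1$. Moving the sample $3$ to $6$ has transport cost $1$ and gives risk $4/3$.

## 3 An algorithm for the DR-MLSAD model

In this section and the next, $r\ge1$ is a fixed rational number and $\|\cdot\|=\|\cdot\|_p$, where $p\ge1$ is a fixed rational number or $\infty$. The input consists of the samples, $\epsilon$, $\rho$ and linear inequalities defining $\Xi$. All data are rational, with total encoding length $L$. Running times refer to the Turing model.

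**Definition 2.** For $\delta\in[0,1]$ and $\varsigma\in(0,1]$, a portfolio $x\in\mathcal X$ is a *$(\delta,\varsigma)$-solution* if
$$
M(x)\ge\rho-\varsigma,\qquad V(x)\le(1+\delta)V^*+\varsigma.
$$

### 3.1 Concave subproblems for the worst-case risk

Theorem 1(b) uses about $1/\delta$ constraints to reach relative error $\delta$. To evaluate $V$ at a given portfolio, about $\delta^{-1/2}$ concave maximizations suffice.

**Proposition 1.** *Fix $x$. The interval $\{\mu(y)^\top x\mid y\in\mathcal Y\}$ has length at most $4V(x)$. If it is contained in $[a,a+W]$ with $W>0$, then the functions*
$$
F_k(y)=g(y)^\top x-\frac W4\Big(\theta(y)+\frac{\mu(y)^\top x-a}W-\frac{2k-1}K\Big)^2,\qquad k=1,\dots,K,
$$
*are concave, and*
$$
V(x)-\frac W{4K^2}\le\max_k\sup_{y\in\mathcal Y}F_k(y)\le V(x).
$$

*Proof.* Let $\mathbb P_1,\mathbb P_2\in\mathcal U$ give mean returns $M_1\le M_2$. Their equal mixture belongs to $\mathcal U$. Applying (1) to the event that the first component is drawn gives $V(x)\ge(M_2-M_1)/4$.

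As a function of $(\theta,\mu^\top x)$, the quadratic part of $F_k$ is $-\frac W4(\theta-\mu^\top x/W)^2$, so $F_k$ is concave. Finally, $\theta+(\mu^\top x-a)/W$ lies in $[0,2]$, and hence within $1/K$ of some $(2k-1)/K$. Lemma 1 gives both bounds. ∎

### 3.2 The algorithm and its complexity

Appendix B shows that we may assume $\Xi\subseteq[-R,R]^m$ with $R\ge1$. Set $\varsigma'=\varsigma/12$ and $K=\lceil\sqrt{1+1/\delta}\,\rceil$.

**Algorithm 1.** Bisect on $t\in[0,R+1]$ to precision $\varsigma'$, and return the portfolio from the lowest accepted level. To test a level $t$, run the ellipsoid method in the affine hull of $\mathcal X$ for the number of iterations specified in Appendix B. At each center $x$, perform the following steps.

- **Step 1.** If $x\notin\mathcal X$, cut with a violated sign constraint.
- **Step 2.** Find $y'\in\mathcal Y$ with $\mu(y')^\top x\le M(x)+\varsigma'$. If $x$ violates $\mu(y')^\top x\ge\rho-\varsigma'$, cut with this inequality.
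- **Step 3.** Enclose the interval of Proposition 1 in $[a,a+W]$, with $W>0$ and excess length at most $2\varsigma'$. Maximize each $F_k$ to accuracy $\varsigma'/2$, and let $y\in\mathcal Y$ be the best point found. If $x$ violates $g(y)^\top x\le t$, cut with this inequality.
- **Step 4.** If no cut was made, accept $t$ with the portfolio $x$.

**Theorem 2.** *(a) For polyhedral $\Xi$ and $\delta>0$, a $(\delta,\varsigma)$-solution can be computed in time*
$$
\delta^{-1/2}\operatorname{poly}\big(L,\log(1/\delta),\log(1/\varsigma)\big).
$$

*(b) If $\Xi$ is a box, possibly unbounded, and $p\in\{1,r,\infty\}$, then a $(0,\varsigma)$-solution can be computed in time $\operatorname{poly}(L,\log(1/\varsigma))$.*

*Proof.* See Appendix B. ∎

Part (b) covers the setting of [6]. It also covers limited liability and price limits, for every rational order.

## 4 Limits of computational tractability

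The strong exponential time hypothesis (SETH) [17] asserts that for every $\kappa<1$ there is a $k$ such that $k$-SAT with $n$ variables cannot be decided in time $2^{\kappa n}$ times a polynomial.

**Theorem 3.** *Fix any rational $r\ge1$ and any $p\in[1,\infty]$. The following hold even when $N=3$ and $\Xi$ is a polytope.*

*(a) Deciding whether $V^*$ exceeds a given rational number is NP-hard.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no algorithm computes a $(\delta,\varsigma)$-solution in time $\operatorname{poly}(L,\log(1/\delta),\log(1/\varsigma))$.*

*(c) Under SETH, no algorithm computes a $(\delta,\varsigma)$-solution in time $\delta^{-\alpha}\operatorname{poly}(L,\log(1/\delta),\log(1/\varsigma))$ for a constant $\alpha<1/2$.*

*Proof.* See Appendix C. ∎

Parts (b) and (c) apply even to algorithms that output a portfolio without evaluating its risk. By (b), the program in Theorem 1(c) cannot be replaced by one that is built and solved to high accuracy in polynomial time, unless $\mathrm P=\mathrm{NP}$. Part (c) matches Theorem 2(a). The reduction uses exponentially large coefficients, so it establishes weak NP-hardness only.

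## 5 Conclusion

The convex reformulation of the DR-MLSAD model extends to all closed convex supports, norms and finite orders. For the norms in Theorem 2(b), the complexity is the same at every rational order: boxes are solvable in polynomial time, while general polytopes are NP-hard and have optimal accuracy exponent $1/2$ under SETH. We do not know whether boxes admit an exact conic formulation of polynomial size. The choice of the radius, also studied in [6], is not addressed here.

## Appendix A Proof of Theorem 1

We use the duality theorem of [4, Theorem 1]: for continuous $f:\Xi\to\mathbb R$ with at most linear growth and for $\epsilon>0$,
$$
\sup_{\mathbb P\in\mathcal U}\mathbb E_{\mathbb P}f=\min_{\lambda\ge0}\Big\{\lambda\epsilon^r+\frac1N\sum_i\sup_{\xi\in\Xi}\big(f(\xi)-\lambda\|\xi-\hat\xi_i\|^r\big)\Big\}. \tag{A.1}
$$

**(a)** Taking $f(\xi)=-\xi^\top x$ shows that the last line of (5) describes the feasible set of (3).

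Fix $x$ and $\theta\in(0,1)$, and put $Z=\xi^\top x$. There is a constant $C$ with $\mathbb E_{\mathbb P}|Z|\le C$ on $\mathcal U$. The function $\mathbb E_{\mathbb P}\ell_\theta(Z-\tau)$ is at most $C$ at $\tau=0$ and at least $\min\{\theta,1-\theta\}(|\tau|-C)$ everywhere. We may therefore restrict $\tau$ to a compact interval independent of $\mathbb P$.

This function is continuous and convex in $\tau$, and affine in $\mathbb P$ on the convex set $\mathcal U$. These conditions allow the minimum and supremum to be exchanged, by Fan's minimax theorem [18]. With (2) and (A.1), we obtain
$$
V_\theta(x)=\min_\tau\sup_{\mathbb P\in\mathcal U}\mathbb E_{\mathbb P}\ell_\theta(Z-\tau)=\min_{\tau,\ \lambda\ge0}\Phi_\theta(x,\tau,\lambda). \tag{A.2}
$$
Since $V=\sup_{0<\theta<1}V_\theta$ by (1), part (a) follows.

**(b)** Let $\theta^*\in[k/K,(k+1)/K]$ maximize $L_Z$. Concavity and $L_Z(0)=L_Z(1)=0$ give
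$$
\theta^*L_Z\Big(\frac kK\Big)\ge\frac kK\mathcal D(Z),\qquad (1-\theta^*)L_Z\Big(\frac{k+1}K\Big)\ge\Big(1-\frac{k+1}K\Big)\mathcal D(Z).
$$
Adding these inequalities shows that $\max_{0<j<K}L_Z(j/K)\ge(1-1/K)\mathcal D(Z)$. Taking suprema over $\mathcal U$ yields
$$
(1-1/K)V(x)\le\max_{0<j<K}V_{j/K}(x)\le V(x). \tag{A.3}
$$
Together with (A.2), this proves (b).

**(c)** Write $\Xi=\{\xi\mid C\xi\le b\}$. The closure of $\mathcal Y$ is the polytope
$$
\pi_i^\pm\ge0,\quad\pi_i^-+\pi_i^+=1,\quad Cu_i^\pm\le\pi_i^\pm(b-C\hat\xi_i),\quad\sum_{i,\pm}\|u_i^\pm\|\le N\epsilon.
$$
Indeed, this polytope contains $\mathcal Y$, and its points with all weights positive are dense in it and belong to $\mathcal Y$.

On each slice $\theta(y)=\text{const}$, the function $g(y)^\top x$ is affine. Its maximum over the polytope is therefore attained at a vertex of a slice, and hence on an edge of the polytope. Along an edge parametrized by $t\in[0,1]$,
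$$
v-g(y)^\top x=\alpha_0(1-t)^2+2\alpha_1t(1-t)+\alpha_2t^2,
$$
where the $\alpha_j$ are linear in $(x,v)$. This is nonnegative on $[0,1]$ exactly when $\alpha_0,\alpha_2\ge0$ and $\alpha_1+\sqrt{\alpha_0\alpha_2}\ge0$, which is second-order cone representable. The return constraint is $\mu(y)^\top x\ge\rho$ for every vertex $y$. ∎

## Appendix B Proof of Theorem 2

Here "poly" denotes a polynomial in $L$ and the logarithms of the inverse tolerances. We use three standard results.

- **(E1)** A convex function that can be evaluated to any precision can be weakly minimized in oracle-polynomial time over a convex body given by an inner ball, an outer ball and a weak membership oracle [19, Theorem 4.3.13].
- **(E2)** Given valid cuts for a convex set inside a known ball, the central-cut ellipsoid method encloses that set in an ellipsoid of any prescribed volume $2^{-\mathrm{poly}}$ in oracle-polynomial time [19, Theorem 3.2.1].
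- **(E3)** First-order sentences over the reals with rational coefficients, bounded degree and a fixed number of variables are decidable in polynomial time [20].

**Lemma 2.** *Let $\Xi\subseteq[-R,R]^m$ be a rational polytope and $F$ a rational concave quadratic. A rational $y\in\mathcal Y$ with $F(y)\ge\max_{\mathcal Y}F-\eta$ can be found in time polynomial in the input length and $\log(1/\eta)$. The same holds on a slice $\theta(y)=\theta$ with rational $\theta\in[0,1]$.*

*Proof.* Let $\mathcal Y_0$ be the polytope obtained by dropping the constraint on $c(y)$, and work in its affine hull. It contains a point $y_0$ with all $u_i^\pm=0$, so $c(y_0)=0$. The function $c$ is continuous, convex and at most $(2mR)^r$ on $\mathcal Y_0$. Hence the feasible set contains $y_0+\beta(\mathcal Y_0-y_0)$ for $0\le\beta\le\min\{1,(\epsilon/(2mR))^r\}$. This provides an inner ball of radius $2^{-\mathrm{poly}}$.

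We can evaluate $c$ to any precision. If $y\in\mathcal Y_0$ and $c(y)\le(1+\eta')\epsilon^r$, then $y_0+(y-y_0)/(1+\eta')$ is feasible. This provides a weak membership oracle.

Apply (E1) with a sufficiently small tolerance $2^{-\mathrm{poly}}$, and contract the output slightly toward the center of the inner ball to make it feasible. Since $F$ has Lipschitz constant $2^{\mathrm{poly}}$ on the outer ball, the total loss is at most $\eta$. ∎

**Reduction to bounded support.** Put $R_0=1+\epsilon+\max_i\|\hat\xi_i\|_\infty$. On $\mathcal Y$, Jensen's inequality gives $\sum_{i,\pm}\|u_i^\pm\|\le N\epsilon$, so $\|\mu\|_\infty,\|\mu^-\|_\infty\le R_0$.

Let $y_0$ have all weights $1/2$ and all $u_i^\pm=0$, and put $\beta=\varsigma/(10R_0)$. Replacing $y$ by $(1-\beta)y+\beta y_0$ changes $g$ and $\mu$ by at most $5\beta R_0=\varsigma/2$ in the $\ell_\infty$-norm. It also places every atom in $[-R,R]^m$, where $R=R_0+2N\epsilon/\beta$.

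Intersecting $\Xi$ with this cube therefore lowers $V$ and raises $M$ by amounts in $[0,\varsigma/2]$ on $\mathcal X$. A $(\delta,\varsigma/2)$-solution of the truncated model is thus a $(\delta,\varsigma)$-solution of (3). Truncation preserves boxes. From now on we work with the truncated model, for which $0\le V\le R$ and both $V$ and $M$ are $R$-Lipschitz in $\|\cdot\|_1$.

**Proof of (a).** By Lemma 2, Steps 2 and 3 take time $K\cdot\mathrm{poly}$. Proposition 1 gives $W\le4V(x)+2\varsigma'$, so the point found in Step 3 satisfies $g(y)^\top x\ge(1-K^{-2})V(x)-\varsigma'$. Hence
$$
V(x)\le(1+\delta)\big(g(y)^\top x+\varsigma'\big). \tag{B.1}
$$

By Lemma 1, every cut is valid for
$$
C_t=\{x\in\mathcal X\mid M(x)\ge\rho-\varsigma',\ V(x)\le t\}.
$$
If $t\ge V^*+\varsigma'$ and $x^*$ is optimal, then $C_t$ contains $x^*+\frac{\varsigma'}{2R}(\mathcal X-x^*)$. Run the ellipsoid method until it accepts or its volume falls below the volume of this simplex. By (E2), this takes polynomially many iterations, and every level $t\ge V^*+\varsigma'$ is accepted.

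Bisection therefore ends at an accepted level $t\le V^*+2\varsigma'$. By Step 2 and (B.1), its portfolio satisfies
$$
M(x)\ge\rho-2\varsigma',\qquad V(x)\le(1+\delta)(V^*+3\varsigma')\le(1+\delta)V^*+\varsigma/2. \qquad∎
$$

**Proof of (b).** It suffices to replace Step 3 by a polynomial-time procedure that achieves (B.1) with $\delta=0$. Fix a rational $x\in\mathcal X$ and put $\eta=\varsigma'/10$.

*Form of $H_i$.* For $p\in\{1,\infty\}$, the function
$$
\Gamma(s)=\max\{\pm x^\top u\mid \hat\xi_i+u\in\Xi,\ \|u\|_p\le s\}
$$
is concave, piecewise linear and eventually constant, with at most $m+1$ pieces. It is computed by clipping coordinates if $p=\infty$, and by filling them greedily if $p=1$. For $\kappa>0$,
$$
H_i(\pm x,\kappa)=\pm\hat\xi_i^\top x+\max_{s\ge0}\{\Gamma(s)-\kappa s^r\}.
$$
For $p=r$, the problem separates by coordinates, and the last term is replaced by a sum of $m$ such maxima with at most two pieces each.

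Each maximum is attained at $0$, at a breakpoint or, if $r>1$, at the stationary point $s=(\beta/(r\kappa))^{1/(r-1)}$ of a piece with slope $\beta$. Thus, on each of $O(m)$ intervals of $\kappa$,
$$
H_i(\pm x,\kappa)=\alpha_1+\alpha_2\kappa+\alpha_3\kappa^{-1/(r-1)}, \tag{B.2}
$$
where the last term is absent if $r=1$. The coefficients and interval endpoints are obtained from the data by arithmetic operations and fixed rational powers. They can be computed to any precision in polynomial time.

*Rounding.* By (A.3), restricting $\theta$ to $[1/K_0,1-1/K_0]$, with $K_0=\lceil R/\eta\rceil$, loses at most $\eta$. Each $H_i$ is nonincreasing in $\lambda$, and $\Phi_\theta\ge\lambda\epsilon^r$. Hence restricting $\lambda$ to a rational interval containing $[\eta/\epsilon^r,R/\epsilon^r]$, with endpoints in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, raises the minimum in (A.2) by at most $\eta$.

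Put $\theta_+=\theta$ and $\theta_-=1-\theta$. We have $H_i(\pm\theta_\pm x,\lambda)=\theta_\pm H_i(\pm x,\lambda/\theta_\pm)$. On the resulting range of $\kappa=\lambda/\theta_\pm$, all expressions (B.2) have Lipschitz constant $2^{\mathrm{poly}}$. Rounding their coefficients, their interval endpoints and $\epsilon^r$ to polynomially many bits therefore gives a function $\widetilde\Phi$ with $|\widetilde\Phi-\Phi|\le\eta$.

*Search in fixed dimension.* For $r=k/l>1$, introduce $w_\pm=\theta_\pm(\theta_\pm/\lambda)^{1/(r-1)}$. These variables are determined by $w_\pm>0$ and $w_\pm^{k-l}\lambda^l=\theta_\pm^k$. For $r=1$, omit them.

By (B.2), each piece of $H_i(\pm\theta_\pm x,\lambda)$ has the form $\alpha_1\theta_\pm+\alpha_2\lambda+\alpha_3w_\pm$. Consequently, $\widetilde\Phi+\theta\tau$ is affine in $(\theta,\tau,\lambda,w_+,w_-)$ on every face of an arrangement of $O(Nm^2)$ hyperplanes in $\mathbb R^5$. These hyperplanes select the pieces and decide the $N$ maxima. The faces can be listed in polynomial time.

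For a rational interval $J$ and a rational $v$, the statement
$$
\text{there is }\theta\in J\text{ such that }\widetilde\Phi_\theta(x,\tau,\lambda)\ge v\text{ for all }\tau\text{ and all admissible }\lambda
$$
is therefore decidable in polynomial time by (E3). Bisect first on $v$, to precision $\eta$, and then on $J$, to length $\eta/(2R)$. By (1), $V_\theta(x)$ is $2R$-Lipschitz in $\theta$. We obtain a rational $\theta$ with $V_\theta(x)\ge V(x)-6\eta$. Lemmas 1 and 2, applied to this slice, give $y\in\mathcal Y$ with $g(y)^\top x\ge V(x)-\varsigma'$. ∎

## Appendix C Proof of Theorem 3

Let $\varphi$ be a formula in conjunctive normal form with $n\ge1$ variables. Put $\chi=1$ if $\varphi$ is satisfiable and $\chi=0$ otherwise, and set
$$
\gamma=4^{-n},\qquad \nu=10^{-4}\gamma,\qquad d=n+5.
$$
Note that $16^{-d}\le\nu/100$.

The proof has three parts. We first construct a polytope whose coordinates imitate the powers of one variable. We use these coordinates to cancel the nonlinearity of the cost $s^r$, so that the worst-case risk reveals $\chi$. Finally, we realize this construction in a Wasserstein ball.

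**Lemma 3.** *In polynomial time, one can construct rational linear constraints defining a polytope $G$, whose coordinates include $t_1,\dots,t_d\in[-1,1]$ and $\zeta\in[0,1]$, such that, with $\Delta=t_2-t_1^2$:*

*(i) $\Delta\ge0$ and $|t_k-t_1^k|\le\binom k2\Delta$ on $G$;*

*(ii) $\gamma\zeta-\Delta/2\le\gamma\chi$ on $G$;*

*(iii) some point of $G$ has $\Delta=0$ and $\zeta=\chi$.*

*Proof.* Consider the homogeneous system with $\sigma\ge0$, $u_0=0$ and, for $j=1,\dots,n$,
$$
\begin{gathered}
a_j,b_j\ge0,\qquad u_j=a_j-b_j,\qquad a_j+b_j=2^{j-1}\sigma+u_{j-1},\\
\alpha=2^{-n}u_n,\qquad \beta=\gamma\sum_{j=1}^n(4^{j-1}\sigma+2^ju_{j-1}).
\end{gathered}\tag{C.1}
$$
By induction, $|u_j|\le(2^j-1)\sigma$ and $\sigma\le a_j+b_j\le2^j\sigma$. In particular, all variables vanish if $\sigma=0$. Summing the identities
$$
u_j^2-u_{j-1}^2=\sigma(4^{j-1}\sigma+2^ju_{j-1})-4a_jb_j
$$
gives
$$
\sigma\beta-\alpha^2=4\gamma\sum_ja_jb_j\ge0. \tag{C.2}
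$$
Hence $\beta-2t\alpha+t^2\sigma\ge0$ for every real $t$.

Define $G$ by the stated bounds on $t_k$ and $\zeta$, together with the following copies of (C.1), each having its own auxiliary variables.

- One *main copy* has $(\sigma,\alpha,\beta)=(1,t_1,t_2)$. For every clause, the sum of $a_j$ over its positive literals and $b_j$ over its negative literals must be at least $\zeta$.
- For each $k=1,\dots,d-2$ and each sign, one copy has $(\sigma,\alpha,\beta)=(1\pm t_k,\ t_1\pm t_{k+1},\ t_2\pm t_{k+2})$.

(i) The main copy gives $\Delta\ge0$. Put $t_0=1$ and $E_k=t_{k+2}-2t_1t_{k+1}+t_1^2t_k$, so that $E_0=\Delta$. The other copies, with $t=t_1$, give $|E_k|\le\Delta$. Solving the recurrence yields
$$
t_k-t_1^k=\sum_{j=0}^{k-2}(k-1-j)\,t_1^{k-2-j}E_j,
$$
which proves (i).

(ii) This is clear if $\chi=1$. If $\chi=0$, declare variable $j$ true when $a_j\ge b_j$ in the main copy. Some clause is violated, and its constraint implies $\sum_j\min\{a_j,b_j\}\ge\zeta$. Since $\max\{a_j,b_j\}\ge1/2$, equation (C.2) gives $\Delta\ge2\gamma\zeta$.

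(iii) Take an assignment, satisfying if possible. Solve the main copy recursively, with $b_j=0$ for true variables and $a_j=0$ for false ones. Then $\Delta=0$, and the clause constraints hold with $\zeta=\chi$. Set $t_k=t_1^k$. The remaining copies are satisfied by multiplying the main solution by $1\pm t_1^k\ge0$. ∎

Define $\psi(s)=16(s^r-1)$ and the following affine functions of $w\in G$:
$$
s_\pm(w)=1+\sum_{k=1}^d\binom{1/r}k\Big(\pm\frac1{16}\Big)^kt_k.
$$
Since $|\binom{1/r}k|\le1/(rk)$, we have $|s_\pm-1|\le r^{-1}\ln(16/15)$. Thus $s_\pm>0$ and $s_\pm^r\le16/15$. Lemma 3(i) and the binomial series give
$$
\big|s_\pm-(1\pm t_1/16)^{1/r}\big|\le\frac\Delta{2r}\sum_{k\ge2}\frac{k-1}{16^k}+\frac1r\sum_{k>d}16^{-k}=\frac\Delta{450r}+\frac{16^{-d}}{15r}.
$$
The function $\psi$ is $18r$-Lipschitz on $\{s\ge0\mid s^r\le16/15\}$, so
$$
|\psi(s_\pm)\mp t_1|\le\Delta/16+\nu/8. \tag{C.3}
$$

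Let $Q_\pm$ be the polytope of points $q=(z;s;w)$ with $z\in\mathbb R^2$, $w\in G$, $0\le s\le s_\pm(w)$ and
$$
\pm z=\big[300r\pm6t_1-t_2-144r(s_\pm(w)-s)\big](1;1)+\gamma\,(\zeta;\tfrac12).
$$
Let $Q_0=\{(z;s)\mid z=\alpha(1;1),\ |\alpha|\le6,\ s=0\}$. For a two-asset portfolio $x=(x_1;x_2)$, put
$$
B(x)=\gamma(\chi x_1+x_2/2),\qquad v(x)=100r+1+B(x)/3.
$$

**Lemma 4.** *Let $I$ be uniform on $\{+,-,0\}$, let $q$ be a random point of $Q_I$ with components $z$ and $s$, and put $Z=z^\top x$.*

*(i) If $\mathbb Es^r\le2/3+2\nu$, then $\mathcal D(Z)\le v(x)+97\nu$.*

*(ii) For some such $q$, we have $\mathbb Es^r\le2/3+\nu/2$ and $\mathcal D(Z)\ge v(x)$.*

*Proof.* We first show that, on $Q_\pm$ and for every $t\in[-1,1]$,
$$
\pm z^\top x\le300r+t^2+2(3-t)\psi(s)+B(x)+\nu. \tag{C.4}
$$
From $(t\mp t_1)^2\ge0$ and (C.3), respectively,
$$
\pm6t_1-t_2\le t^2+2(3-t)(\pm t_1)-\Delta,\qquad 
\pm t_1\le\psi(s)+18r(s_\pm-s)+\frac\Delta{16}+\frac\nu8.
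$$
Since $0<2(3-t)\le8$, these give
$$
\pm6t_1-t_2-144r(s_\pm-s)\le t^2+2(3-t)\psi(s)-\Delta/2+\nu.
$$
Lemma 3 also gives $\gamma\zeta x_1-\Delta/2\le\gamma\chi x_1$. This proves (C.4).

(i) On $Q_\pm$, we have $|\pm z^\top x-300r|\le7+144r\cdot\frac{16}{15}+1\le162r$. Hence $|\mathbb EZ|\le110r$, while $\pm Z\ge138r$ when $I=\pm$. The event $A=\{Z<\mathbb EZ\}$ therefore contains $\{I=-\}$ and is disjoint from $\{I=+\}$.

Write $\mathbb P(A\mid I=0)=(1+t)/2$. Then
$$
\theta:=\mathbb P(A)=\frac{3+t}6,\qquad \mathbb E\big[|\theta-\mathbf 1_A|\ \big|\ I=0\big]=\frac{3-t^2}6.
$$
With $Z_\pm=\mathbb E[\pm Z\mid I=\pm]$, we obtain
$$
18\,\mathbb E[(\theta-\mathbf 1_A)Z]\le(3+t)Z_++(3-t)Z_-+6(3-t^2). \tag{C.5}
$$
The left side equals $18\mathcal D(Z)$. Put $\psi_\pm=\mathbb E[\psi(s)\mid I=\pm]$, so that $\psi_++\psi_-=16(3\mathbb Es^r-2)\le96\nu$. Apply (C.4) with $t$ on $Q_+$ and with $-t$ on $Q_-$. The terms $6t^2$ cancel, leaving
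$$
18\mathcal D(Z)\le18v(x)+6\nu+2(9-t^2)(\psi_++\psi_-)\le18\big(v(x)+97\nu\big).
$$

(ii) Take $w$ from Lemma 3(iii) and put $t=t_1$. When $I=\pm$, choose this $w$ and $s=s_\pm(w)$, so that $Z_\pm=300r\pm6t-t^2+B(x)$. When $I=0$, let $Z=-6$ with probability $(1+t)/2$ and $Z=6$ otherwise. For $A=\{Z<0\}$, equality holds in (C.5), and its right side equals $18v(x)$. Thus $\mathcal D(Z)\ge v(x)$ by (1). Finally, (C.3) gives $16(3\mathbb Es^r-2)\le\nu/4$. ∎

**The instance.** Choose an integer $R\ge2$ of polynomial encoding length that bounds the $\ell_1$-norm on all three polytopes $Q_i$. Set
$$
\eta=\frac\nu{8rR},\qquad T=\frac6{\eta^3\nu},\qquad\rho=-1.
$$
By bisection, find a rational $\epsilon$ with $2/3+\nu\le\epsilon^r\le2/3+2\nu$.

For a probability vector $\omega=(\omega_+;\omega_-;\omega_0)$ and points $q_i\in\omega_iQ_i$, define
$$
\tilde\xi=\Big(\eta\sum_iz(q_i);\ \sum_is(q_i);\ \eta q_+;\ \eta q_-;\ \eta q_0;\ \omega/\eta\Big),\qquad \xi=\tilde\xi-T(0;0;e),
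$$
where $z(q)$ and $s(q)$ denote components of $q$. Let $\Xi$ be the set of all such $\xi$. Homogenizing the constraints of the $Q_i$ describes $\Xi$ as a polytope of polynomial encoding length. We have $\|\tilde\xi\|_\infty\le1/\eta$, and the first two coordinates of $\xi$ lie in $[-1,1]$.

Compute points $\hat q_i\in Q_i$ with $s(\hat q_i)=0$ by linear programming. The sample $\hat\xi_i$, for $i\in\{+,-,0\}$, is the point of $\Xi$ with $\omega_i=1$ and $q_i=\hat q_i$.

**Portfolios of the first two assets.** Every such portfolio $x$ is feasible in (3). We claim that
$$
\eta v(x)\le V(x)\le\eta\big(v(x)+98\nu\big). \tag{C.6}
$$

For the lower bound, map the random point of Lemma 4(ii) into $\Xi$ with $\omega_I=1$. Then
$$
\|\xi-\hat\xi_I\|_p\le\|\xi-\hat\xi_I\|_1\le s+4R\eta=s+\frac\nu{2r}.
$$
By Minkowski's inequality, the Wasserstein distance is at most $(2/3+\nu/2)^{1/r}+\nu/(2r)$. This is at most $\epsilon$, because $s\mapsto s^r$ is $r$-Lipschitz on $[0,1]$. Since $\xi^\top x=\eta Z$, the lower bound follows.

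For the upper bound, couple $\xi\sim\mathbb P\in\mathcal U$ optimally with $\hat\xi_I$, and put $q'=q_I+(1-\omega_I)\hat q_I\in Q_I$. The third coordinate of $\xi$ and its coordinate containing $\omega_I$ give
$$
s(q')\le\|\xi-\hat\xi_I\|_p,\qquad 1-\omega_I\le\eta\|\xi-\hat\xi_I\|_p.
$$
Hence $\mathbb Es(q')^r\le\epsilon^r$, and
$$
\mathbb E\big|\eta^{-1}\xi^\top x-z(q')^\top x\big|\le2R\,\mathbb E(1-\omega_I)\le2R\eta\epsilon\le\nu.
$$
Lemma 4(i) and the Lipschitz property of $\mathcal D$ complete the proof of (C.6).

**Reading off satisfiability.** Let $v_{\min}=100r+1+\gamma\chi/6$ be the minimum of $v$. By (C.6),
$$
V^*\le\eta(v_{\min}+98\nu)\le102r\eta.
$$
Suppose that $x\in\mathcal X$ satisfies $M(x)\ge-2$. Then $1/\eta-T(1-x_1-x_2)\ge-2$, so $1-x_1-x_2\le3/(\eta T)$. Let $\bar x=(x_1;1-x_1;0;\dots;0)$. By translation invariance, we may compute risks from $\tilde\xi$, and so
$$
|V(x)-V(\bar x)|\le\|x-\bar x\|_1/\eta\le\eta\nu.
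$$
Together with (C.6), this gives
$$
V(x)\ge\eta\big(v(\bar x)-\nu\big). \tag{C.7}
$$
In particular, $-\nu\le V^*/\eta-v_{\min}\le98\nu$. Thus $V^*>\eta(100r+1+\gamma/12)$ exactly when $\varphi$ is satisfiable. This proves (a).

Now let $x$ be a $(\delta,\varsigma)$-solution with $\delta=\nu/(102r)$ and $\varsigma=\eta\nu$. Then $M(x)\ge-2$ and $V(x)\le\eta(v_{\min}+100\nu)$, so (C.7) gives $v(\bar x)-v_{\min}\le101\nu$. This difference equals $\gamma x_1/6$ if $\chi=1$, and $\gamma(1-x_1)/6$ if $\chi=0$. Therefore $x_1<0.1$ when $\varphi$ is satisfiable, and $x_1>0.9$ otherwise.

The quantities $L$, $\log(1/\delta)$ and $\log(1/\varsigma)$ are polynomial in the length of $\varphi$, which proves (b). Finally, $1/\delta=102\cdot10^4\,r\,4^n$. An algorithm as in (c) would decide satisfiability in time $2^{2\alpha n}$ times a polynomial, with $2\alpha<1$. This contradicts SETH. ∎

## References

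[1] Konno, H., Yamazaki, H.: Mean-absolute deviation portfolio optimization model and its applications to Tokyo stock market. Manag. Sci. 37, 519–531 (1991)

[2] Speranza, M.G.: Linear programming models for portfolio optimization. Finance 14, 107–123 (1993)

[3] Mohajerin Esfahani, P., Kuhn, D.: Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. Math. Program. 171, 115–166 (2018)

[4] Blanchet, J., Murthy, K.: Quantifying distributional model risk via optimal transport. Math. Oper. Res. 44, 565–600 (2019)

[5] Chen, D., Wu, Y., Li, J., Ding, X., Chen, C.: Distributionally robust mean-absolute deviation portfolio optimization using Wasserstein metric. J. Glob. Optim. 87, 783–805 (2023)

[6] Zhou, W., Liu, Y.-J.: On Wasserstein distributionally robust mean semi-absolute deviation portfolio model: robust selection and efficient computation. arXiv:2403.00244 (2024)

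[7] Wozabal, D.: Robustifying convex risk measures for linear portfolios: a nonparametric approach. Oper. Res. 62, 1302–1315 (2014)

[8] Wu, Q., Li, J.Y.-M., Mao, T.: On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716 (2022)

[9] Liu, Y., Wang, Q., Wang, Y.: Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622 (2026)

[10] Hsieh, C.-H., Gan, R.: Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032 (2026)

[11] Ogryczak, W., Ruszczyński, A.: Dual stochastic dominance and related mean-risk models. SIAM J. Optim. 13, 60–78 (2002)

[12] Santana, A., Dey, S.S.: The convex hull of a quadratic constraint over a polytope. SIAM J. Optim. 30, 2983–2997 (2020)

[13] Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. 57, 279–311 (1992)

[14] Del Pia, A.: Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386 (2026)

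[15] Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. 1, 15–22 (1991)

[16] Bogomolov, Y., Fiorini, S., Maksimenko, A., Pashkovich, K.: Small extended formulations for cyclic polytopes. arXiv:1401.8138 (2014)

[17] Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62, 367–375 (2001)

[18] Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 42–47 (1953)

[19] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

[20] Collins, G.E.: Quantifier elimination for real closed fields by cylindrical algebraic decomposition. Lecture Notes in Computer Science 33, 134–183 (1975)
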